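\documentclass[aps,prb,onecolumn]{revtex4-2}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\jh}{\hat\jmath}
\DeclareMathOperator{\Av}{Av}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\wt}{wt}

\begin{document}

\title{The energy gap of random $k$-local spin Hamiltonians in and beyond the double-scaling limit}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study the all-to-all Hamiltonian on $L$ spins whose terms act on exactly $k$ spins and whose normalized Gaussian couplings have mean $\mu<0$ and variance $\sigma^2$. Let $\sigma_c=|\mu|(1-e^{-4k^2/3L})^{1/2}$, and let $\sigma/\sigma_c$ stay bounded as $L\to\infty$. For $L^{0.47}\le k\ll L$, which includes the double-scaling limit $k\propto\sqrt L$, we prove that with high probability the energy gap is $\Delta=2k|\mu|[(1-\sigma^2/\sigma_c^2)_++o(1)]$. For even $k$ it is measured above a nearly degenerate doublet. The gap therefore closes linearly at $\sigma_c$. For $L^{0.6}<k\le L/2$ we find the gap up to an error $O(|\mu|)$, and our formula reduces to a previously proposed quadratic law only in a window of relative width $2k/L$ below $\sigma_c$. In the wider range $(\log L)^{13}\le k\le L/2$ we find the ground-state energy and prove that the linear formula is an upper bound on the gap.
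\end{abstract}
\maketitle

\section{Introduction}

When a matrix of low rank is added to a Wigner matrix, an eigenvalue leaves the bulk at a sharp threshold. This is the Baik--Ben Arous--P\'ech\'e (BBP) transition \cite{BBP,Peche}. It is natural to ask whether an ordered many-body system loses its gap to disorder in the same way. The standard theory does not answer this question. The ordered Hamiltonian has a ladder of closely spaced excitations, and the disorder has far fewer independent parameters than a Wigner matrix.

Dowarah \cite{Dowarah} posed the question for all-to-all Hamiltonians with $k$-spin couplings of mean $\mu<0$ and variance $\sigma^2$. An analogy with deformed random matrices led to the following predictions. For $k\gg\sqrt L$ the gap closes at $\sigma_c\approx|\mu|$, according to the quadratic law $\Delta\approx L(|\mu|-\sigma)^2/|\mu|$. For $k\ll\sqrt L$ there is a crossover at $\sigma\sim|\mu|$. The double-scaling limit, in which $k^2/L$ is fixed, was left open.

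The closest rigorous work on such many-body models concerns couplings of mean zero. Erd\H{o}s and Schr\"oder found the density of states \cite{ES}. Basu, Kothari and Midha \cite{BKM} and He \cite{He} located the spectral edge of the Sachdev--Ye--Kitaev (SYK) model. For the spin model with $k\le\sqrt L/2$, Ref.~\cite{BKM} determines the edge within a factor $O(\sqrt k)$. The general BBP theory of Ref.~\cite{BCSvH} allows a mean, but its small parameter is small here only when there are many more than $2^L$ couplings, that is, for $k\gtrsim0.19L$. Bound states are also known in the disorder-averaged chord theory of double-scaled SYK with an end-of-the-world brane \cite{Okuyama,RX,AKS}. That theory does not count the levels of a sample, and it does not resolve relative spacings of order $k/L$, which is the size of the gap.

In this work we determine the gap to leading order for $L^{0.47}\le k\le L/2$. The critical disorder is $\sigma_c=|\mu|(1-e^{-4k^2/3L})^{1/2}$, which confirms the predicted threshold for $k\gg\sqrt L$. For $k\ll L$ in this range, however, the gap closes linearly. The quadratic law measures the distance from the ground state to the edge of the bulk, whereas the first excitation is a single spin flip dressed by the disorder. We also find the ground-state energy, and an upper bound on the gap, down to $k=(\log L)^{13}$. We do not prove the matching lower bound for $k<L^{0.47}$, and we do not treat fixed $k$.

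Following Refs.~\cite{BKM,He}, we split the disorder into creation and annihilation operators. We show that these operators and the mean Hamiltonian approximately obey the algebra of Ref.~\cite{Okuyama}, in operator norm. In the double-scaling limit the error is still much larger than the gap. We get past this by comparing the Hamiltonian with a copy in which one spin is reversed in the mean part only. The two have the same spectrum in law, so the unknown corrections to the energy cancel.

Section~\ref{sec:model} defines the model. Section~\ref{sec:results} states the theorems, and then treats the ground-state energy in Part I and the gap in Part II. The technical estimates are proved in the appendices.

\section{Model and definitions}\label{sec:model}

Let $\cP$ be the set of the $M=3^k\binom Lk$ Pauli strings that act on exactly $k$ of the $L$ spins. The Hamiltonian of Ref.~\cite{Dowarah} is $H=\sum_{P\in\cP}J_PP$, with independent Gaussian couplings such that
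\begin{equation}
\text{Mean}(J_P)=\frac{\mu L}{3^{k/2}\binom Lk},\qquad \text{Var}(J_P)=\frac{\sigma^2L^2}{M},\qquad\mu<0 .
\end{equation}
Its eigenvalues are $E_0\le E_1\le\cdots$. Without disorder the ground state has multiplicity $\nu$, where $\nu=1$ for odd $k$ and $\nu=2$ for even $k$. We define the gap as $\Delta=E_\nu-E_0$, and we put
\begin{equation}
q=e^{-4k^2/3L},\qquad m=\frac1{1-q},\qquad\sigma_c=\frac{|\mu|}{\sqrt m},\qquad t=\frac{\sigma}{\sigma_c}.
\end{equation}
Note that $3L/4k^2\le m\le1+3L/4k^2$. Throughout, $L\to\infty$ with $(\log L)^{13}\le k\le L/2$ and $t$ bounded. All parameters may depend on $L$. A quantity is \emph{negligible} if it is $O(L^{-A})$ for every fixed $A$. ``With high probability'' means with probability tending to one. For operators, $O(\cdot)$ and $o(\cdot)$ refer to the operator norm. We write $\E$ for the disorder average, $\Av$ for a uniform average, and $C,c$ for positive constants.

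Rotate each spin so that $(\sigma_x+\sigma_y+\sigma_z)/\sqrt3$ becomes the Pauli matrix $Z$. This preserves the law of the centered couplings. Hence the spectrum of $-H/(|\mu|L)$ has the same law as that of
\begin{equation}
K=D+tv,\qquad D=\Av_{|S|=k}Z_S,\qquad v=\frac1{\sqrt{mM}}\sum_{P\in\cP}g_PP ,
\end{equation}
where $Z_S=\prod_{i\in S}Z_i$ and the $g_P$ are independent standard Gaussians. We order eigenvalues as $\lambda_1\ge\lambda_2\ge\cdots$. For a deterministic real diagonal $B$ with $\|B\|\le C$, let $K_B=B+tv$ and $e(B)=\E\lambda_1(K_B)$. Reversing spin $i$ gives
\begin{equation}\label{eq:flip}
X_iDX_i=D-\frac{2k}{L}O_i,\qquad O_i=\Av_{|S|=k,\ S\ni i}Z_S,\qquad \Av_iO_i=D .
\end{equation}
Conjugation by a Pauli string only changes signs of the $g_P$. In particular, the spectrum of $X_iDX_i+tv$ has the same law as that of $K$.

We label a basis state $|x\rangle$ by its set $x$ of down spins. The entry of $D$ at $x$ is a normalized Krawtchouk polynomial $D_n$, where $n=|x|$. Directly from the definition, $D_0=1$, $D_1=1-2k/L$, $D_n\ge1-2kn/L$ and $D_{L-n}=(-1)^kD_n$. Appendix~\ref{app:signs} shows that
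\begin{equation}\label{eq:kraw}
|D_n|\le e^{-kn/16L}\quad(n\le L/2),\qquad |D_n|\le D_1+2/L\quad(1\le n\le k).
\end{equation}

The model self-averages very strongly. The following is the commutation-index argument of Ref.~\cite{ACKK}.

\begin{lemma}\label{lem:conc}
Let $\xi(v)$ be a real function that is $L^C$-Lipschitz in operator norm. Then
\[\mathbb P(|\xi-\E\xi|>y)\le2\exp[-y^2(3/2)^k/2L^{2C}].\]
In particular, $\xi$ is within the negligible distance $(2/3)^{k/4}$ of its mean, except with probability at most $e^{-L^2}$.
\end{lemma}
\begin{proof}
For unit vectors $u,u'$, let $\rho_S$ be the partial trace of $|u'\rangle\langle u|$ onto $S$. The sum of $|\langle u,Pu'\rangle|^2$ over all Pauli strings supported in $S$ is $2^k\Tr\rho_S^\dagger\rho_S\le2^k$. So $\Av_P|\langle u,Pu'\rangle|^2\le(2/3)^k$, and therefore $\|v(g)-v(g')\|\le(2/3)^{k/2}|g-g'|$. Now apply Gaussian concentration.
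\end{proof}

The lemma applies to eigenvalues. It also applies to matrix elements of products of polynomially many smooth cutoffs of Hamiltonians, on inverse polynomial scales, because for Hermitian $A,A'$
\begin{equation}\label{eq:lip}
\|F(A)-F(A')\|\le\|A-A'\|\int|\tau\hat F(\tau)|\,d\tau,\qquad F(E)=\int\hat F(\tau)e^{i\tau E}d\tau .
\end{equation}

\section{Results}\label{sec:results}

Both theorems are expressed through the function
\begin{equation}\label{eq:f}
f_t(d)=\max_{0\le z\le1}\big[d(1-z^2)+2tz\big]=\begin{cases}d+t^2/d,&d>t,\\2t,&d\le t.\end{cases}
\end{equation}
It is convex and nondecreasing, and $f_t'(d)=(1-t^2/d^2)_+$ for $d>0$.

\begin{theorem}\label{thm:energy}
Let $\mu<0$, let $(\log L)^{13}\le k\le L/2$, and let $t=\sigma/\sigma_c$ be bounded. With high probability:
\begin{enumerate}
\item[(a)] $E_0=-|\mu|L\,[f_t(1)+o(1)]$.
\item[(b)] $\Delta\le2k|\mu|\,[(1-t^2)_++o(1)]$. For even $k$, the splitting $(E_1-E_0)/|\mu|$ is negligible.
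\end{enumerate}
\end{theorem}

\begin{theorem}\label{thm:gap}
Let $\mu<0$, let $L^{0.47}\le k\le L/2$, and let $t=\sigma/\sigma_c$ be bounded. With high probability,
\begin{equation}\label{eq:main}
\Delta=|\mu|L\,\big[f_t(1)-f_t(1-2k/L)\big]+o(k|\mu|).
\end{equation}
For $k>L^{0.6}$ the error is $O(|\mu|)$. If $L^{0.47}\le k=o(L)$, then
\begin{equation}
\Delta=2k|\mu|\left[\Big(1-\frac{\sigma^2}{\sigma_c^2}\Big)_++o(1)\right].
\end{equation}
\end{theorem}

The bracket in Eq.~\eqref{eq:main} equals $(1-t)^2$ precisely when $1-2k/L\le t\le1$. This is the window in which the quadratic law holds. It is consistent with the numerical evidence in Ref.~\cite{Dowarah}, which uses $k=5$ and $L\le14$, where the window covers most of the gapped phase. For $(\log L)^{13}\le k\ll\sqrt L$, Theorem~\ref{thm:energy} shows that the gap is a vanishing fraction of its disorder-free value already at $\sigma_c\simeq2|\mu|k/\sqrt{3L}$, far below $|\mu|$.

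\subsection*{Part I: Ground-state energy}

\subsection{Oscillator relations}

Consider the Hilbert space of square-integrable functions of $g$ with values in the spin space. A spin state is regarded as a constant function. The operators $b_P=\partial/\partial g_P$ and $b_P^\dagger=g_P-b_P$ are bosonic, and $N=\sum_Pb_P^\dagger b_P$ counts the Hermite degree \cite{Janson}. As a multiplication operator,
\begin{equation}
v=a+a^\dagger,\qquad a=\frac1{\sqrt{mM}}\sum_Pb_PP .
\end{equation}
Let $p=L^4$, and let $\cF_p$ be the subspace $N\le p$. The following is proved in Appendix~\ref{app:relations}.

\begin{proposition}\label{prop:rel}
There is an $\varepsilon$ with $m\varepsilon\to0$ such that, on $\cF_p$,
\begin{equation}\label{eq:rel}
aa^\dagger-qa^\dagger a=1-q+O(\varepsilon),\qquad Da^\dagger=qa^\dagger D+O(\varepsilon).
\end{equation}
\begin{enumerate}
\item[(i)] For $k\le L^{0.6}$ one can take $\varepsilon=k^{3/2}L^{-1}\log^6L$. Moreover, $O_ia^\dagger=qa^\dagger O_i+O(\sqrt m\,\varepsilon)$.
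\item[(ii)] For $k>L^{0.6}$ both $q$ and $\varepsilon$ are negligible. So is $Ba^\dagger$ on $\cF_p$, for every diagonal $B$ with $|B|\le|D|+|X_1DX_1|$.
\end{enumerate}
\end{proposition}

The norm of $a^\dagger a$ at level $N+1$ equals that of $aa^\dagger$ at level $N$. By induction on $N$, Eq.~\eqref{eq:rel} gives $\|a\|^2\le1+Cm\varepsilon$ on $\cF_{p+1}$. The next lemma connects $\cF_p$ to individual samples.

\begin{lemma}\label{lem:transfer}
We have $\|v\|\le3$ except with probability at most $e^{-L}$. If $\Lambda(B)$ is the largest eigenvalue of the compression of $K_B$ to $\cF_p$, then $e(B)=\Lambda(B)+O(L^{-3})$.
\end{lemma}
\begin{proof}
The vectors $v^j|x\rangle$ with $j\le p$ lie in $\cF_p$, so $\E\Tr v^{2p}\le2^L(2+o(1))^{2p}$. Markov's inequality gives the first claim. Choose a constant $C_0$ for which the compression of $K_B+C_0$ is positive. In the same way, $\E\Tr(K_B+C_0)^{2p}\le2^L(\Lambda(B)+C_0)^{2p}$. Hence $e(B)\le\Lambda(B)+O(L^{-3})$.

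Conversely, a unit vector $\Phi\in\cF_p$ has $(\E|\Phi(g)|^4)^{1/2}\le3^p$ by Gaussian hypercontractivity \cite{Janson}. Therefore
\[
\langle\Phi,K_B\Phi\rangle\le\E\big[\lambda_1(K_B)|\Phi|^2\big]\le e(B)+L^{-3}+3^p\big[\E(\lambda_1(K_B)-e(B)-L^{-3})_+^2\big]^{1/2}.
\]
The last term is negligible by Lemma~\ref{lem:conc}, since $(3/2)^k$ exceeds every power of $L$.
\end{proof}

\subsection{Reduction to a single oscillator}

On $\ell^2(\mathbb N_0)$ let $\jh|j)=j|j)$ and $a_0^\dagger|j)=\sqrt{1-q^{j+1}}\,|j+1)$. Then $a_0^\dagger a_0=1-q^{\jh}$ and $[a_0,a_0^\dagger]=q^{\jh}/m$. The Jacobi matrix
\begin{equation}
h(d,t)=d\,q^{\jh}+t(a_0+a_0^\dagger)
\end{equation}
is the brane Hamiltonian of Refs.~\cite{Okuyama,RX}. We derive the few facts about it that we need.

For $0\le z<1$, let $\psi_z$ be the unit vector with nonnegative entries such that $a_0\psi_z=z\psi_z$. Consecutive entries have ratio $z/\sqrt{1-q^{j+1}}$, and $\langle\psi_z,q^{\jh}\psi_z\rangle=1-z^2$. For $d>t$ and $z=t/d$,
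\begin{equation}
h(d,t)=f_t(d)-d\,(a_0-z)^\dagger(a_0-z).
\end{equation}
Since $h$ increases with $d$, it follows that $h(d,t)\le f_t(d)$ for every real $d$. Also, because $m\ge1$ and $\|a_0\|\le1$,
\begin{equation}\label{eq:oscgap}
(a_0-z)(a_0-z)^\dagger\ge\frac{(a_0-z)^\dagger(a_0-z)+1-a_0^\dagger a_0}{m}\ge\frac{(1-z)^2}{m}.
\end{equation}
The same lower bound then holds for $(a_0-z)^\dagger(a_0-z)$ on $\psi_z^\perp$. So for $d>t$ the top eigenvalue $f_t(d)$ is simple, with a gap of at least $d(1-z)^2/m$ below it. Since $(a_0-z)\partial_z\psi_z=\psi_z$ and $\partial_z\psi_z\perp\psi_z$, we also get
\begin{equation}\label{eq:speed}
\|\partial_z\psi_z\|\le\sqrt m/(1-z).
\end{equation}

We call $L^{0.47}\le k\le L^{0.6}$ the \emph{intermediate regime}. There $m\le1+L^{0.06}$ and, for large $L$,
\begin{equation}\label{eq:small}
m^4\varepsilon\le C\big(k^{3/2}L^{-1}+L^3k^{-13/2}\big)\log^6L\le L^{-0.05}.
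\end{equation}
Let $\cR_n$ be the kernel of $a$ at level $N=n$, and let $\cR=\bigoplus_{n\le p}\cR_n$. We write $\bar B$ for the compression of an operator $B$ to $\cR$.

\begin{proposition}\label{prop:model}
In the intermediate regime, $\cF_p$ can be identified with the subspace $\bigoplus_{j+n\le p}|j)\otimes\cR_n$ of $\ell^2(\mathbb N_0)\otimes\cR$ in such a way that
\[
a=a_0\otimes1+O(m^{3/2}\varepsilon),\qquad D=q^{\jh}\otimes\bar D+O(m^2\varepsilon),\qquad O_i=q^{\jh}\otimes\bar O_i+O(m^{5/2}\varepsilon).
\]
\end{proposition}
\begin{proof}
We use the polar decomposition, as is usual for exact $q$-oscillators \cite{JSW}. By Eq.~\eqref{eq:rel}, $\alpha=(aa^\dagger)^{1/2}\ge(2m)^{-1/2}$ on $\cF_p$. So $T=a^\dagger\alpha^{-1}$ is an isometry that raises $N$ by one, and $1-TT^\dagger$ projects onto $\cR$. Thus $\cF_p$ is the orthogonal sum of the spaces $T^j\cR_n$ with $j+n\le p$. We identify $T^ju$ with $|j)\otimes u$.

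Suppose that $Y$ is Hermitian, preserves $N$, and satisfies $YT=qTY+O(\varepsilon')$. Its block between $\cR$ and the range of $T$ is then $O(\varepsilon')$. Hence $Y=\bar Y+qTYT^\dagger+O(\varepsilon')$, and iteration gives
\begin{equation}\label{eq:iterate}
Y=q^{\jh}\otimes\bar Y+O(m\varepsilon').
\end{equation}

For $Y=1-a^\dagger a$ we have $\bar Y=1$ and $YT=T(1-\alpha^2)=qTY+O(\varepsilon)$. So $\alpha^2=\alpha_0^2+O(m\varepsilon)$, where $\alpha_0=(1-q^{\jh+1})^{1/2}$. If $A,A'\ge y>0$, then $\|U\|\le\|AU+UA'\|/2y$ for every $U$. Applying this to $\alpha(\alpha-\alpha_0)+(\alpha-\alpha_0)\alpha_0=\alpha^2-\alpha_0^2$ gives $\alpha=\alpha_0+O(m^{3/2}\varepsilon)$. This is the first claim.

Now let $B$ be $D$ or $O_i$, with $Ba^\dagger=qa^\dagger B+O(\varepsilon_B)$ as in Proposition~\ref{prop:rel}. This relation and its adjoint give $[B,a^\dagger a]=O(\varepsilon_B)$, and so $[B,\alpha^2]=O(\varepsilon_B)$. From $\alpha[B,\alpha]+[B,\alpha]\alpha=[B,\alpha^2]$ we get $[B,\alpha]=O(\sqrt m\,\varepsilon_B)$. Therefore
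\[
BT-qTB=(Ba^\dagger-qa^\dagger B)\alpha^{-1}+qT[\alpha,B]\alpha^{-1}=O(m\varepsilon_B).
\]
Equation~\eqref{eq:iterate} gives the other two claims.
\end{proof}

\subsection{Bounds on the ground-state energy}

\emph{Upper bound} -- Let $B\le\rho$ with $\rho>0$, and suppose that $B/\rho$ satisfies the second relation in Eq.~\eqref{eq:rel} with error $O(\varepsilon')$, where $\varepsilon'\ge\varepsilon$. We claim that
\begin{equation}\label{eq:upper}
\Lambda(B)\le\rho+t^2/\rho+C\rho\,(m\varepsilon')^{2/3}.
\end{equation}
Put $W=1-B/\rho-a^\dagger a$. It preserves $N$, and
\begin{equation}\label{eq:W}
K_B=\rho+\frac{t^2}\rho-\rho\Big(a-\frac t\rho\Big)^\dagger\Big(a-\frac t\rho\Big)-\rho W,\qquad Wa^\dagger=qa^\dagger W+O(\varepsilon').
\end{equation}
Suppose that the lowest eigenvalue of $W$ on $\cF_p$ is $-y<0$, with unit eigenvector $\Phi$. Since $B\le\rho$, we have $\|a\Phi\|^2\ge y$. Take the inner product of $aW\Phi=qWa\Phi+O(\varepsilon')$ with $a\Phi$, and use $W\ge-y$. This gives $(1-q)y\|a\Phi\|\le C\varepsilon'$. Hence $y^{3/2}\le Cm\varepsilon'$, which proves Eq.~\eqref{eq:upper}. Taking $B=dD$ and $\rho=\max(d,t)$, we obtain
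\begin{equation}\label{eq:upperD}
e(dD)\le f_t(d)+o(1)\qquad(1\le d\le2).
\end{equation}
The matching lower bound uses a different trial vector in each of three regimes.

\emph{The regime $k>L^{0.6}$} -- Let $B$ be as in Proposition~\ref{prop:rel}(ii), and let its largest entry $d\in[0,1]$ occur at $x$. Then
\begin{equation}\label{eq:largek}
e(B)=f_t(d)+O(1/L).
\end{equation}
The upper bound is Eq.~\eqref{eq:upper} with $\rho=\max(d,t,1/L)$, for which $\varepsilon'$ is negligible. For the lower bound, use the vector $\sum_{j\le p}z^j(a^\dagger)^j|x\rangle$ with $0\le z\le1-1/L$. Up to negligible errors, $a^\dagger$ is an isometry and $Ba^\dagger=0$. So the Rayleigh quotient is $d(1-z^2)+2tz$ up to a negligible error. Maximize over $z$, and use Eq.~\eqref{eq:f} and Lemma~\ref{lem:transfer}.

\emph{The intermediate regime} -- By Proposition~\ref{prop:model}, the compressions of $K$ and of $h(\bar D,t)$ to $\cF_p$ differ by $O(m^2\varepsilon)$. We have $h(\bar D,t)\le f_t(1)$. The all-up state $|\emptyset\rangle$ lies in $\cR_0$, and $\bar D|\emptyset\rangle=|\emptyset\rangle$. The trial vector $\psi_z\otimes|\emptyset\rangle$ has energy $1-z^2+2tz$. Its tail beyond $j=p$ is negligible if $z$ is bounded away from $1$. Hence $e(D)=f_t(1)+o(1)$. Taking $z=t$ gives the sharper statement
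\begin{equation}\label{eq:midenergy}
e(D)=1+t^2+O(m^2\varepsilon)\qquad\text{if }t\le t_0\text{ for a constant }t_0<1 .
\end{equation}

\emph{The regime $k<L^{0.47}$} -- Here $m\to\infty$ and $q\to1$. Let $Y$ be the compression of $m(a^\dagger-a)$ to $\cF_p$, and let $\Phi_s=e^{sY}|\emptyset\rangle$ for bounded $s\ge0$. Since $\|Y\|\le3m$, the exponential series shows that the part of $\Phi_s$ with $N\ge p-1$ is negligible. So the cutoff can be ignored. Take $W=1-D-a^\dagger a$ and $z=\tanh s$. Equations~\eqref{eq:rel} and \eqref{eq:W} give
\[
[W,Y]=-(a^\dagger+q^{-1}a)W+O(m\varepsilon),\qquad [a,Y]-\frac{dz}{ds}=-a^\dagger(a-z)-z(a^\dagger-z)+O(m\varepsilon).
\]
Also $\|(a^\dagger-z)\Phi_s\|^2\le\|(a-z)\Phi_s\|^2+C/m$. Because $Y$ is anti-Hermitian, $\frac d{ds}\|A\Phi_s\|\le\|([A,Y]+\partial_sA)\Phi_s\|$ for any operator $A(s)$. Both $W\Phi_s$ and $(a-z)\Phi_s$ vanish at $s=0$. By Gr\"onwall's inequality, both are therefore $O(m\varepsilon+m^{-1/2})=o(1)$. It follows that $\langle\Phi_s,K\Phi_s\rangle=1-z^2+2tz+o(1)$, and so $e(D)\ge f_t(1)-o(1)$.

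These bounds and Lemma~\ref{lem:conc} prove Theorem~\ref{thm:energy}(a).

\subsection*{Part II: Energy gap and its critical scaling}

\subsection{Degeneracy and the upper bound on the gap}

Anticommuting symmetries of a Hamiltonian force degeneracy. We show that symmetries of the law of $K_B$ do the same, although each sample breaks them. This is in the spirit of Lieb--Schultz--Mattis constraints for symmetries that hold on average \cite{KNS}.

\begin{lemma}\label{lem:lsm}
Fix $\ell$. Suppose that $B$ commutes with Pauli strings $R_1,R_1',\dots,R_\ell,R_\ell'$, where $R_j$ anticommutes with $R_j'$ and all other pairs commute. Then $\E[\lambda_1(K_B)-\lambda_{2^\ell}(K_B)]$ is negligible.
\end{lemma}
\begin{proof}
Otherwise there are $A$ and $r<2^\ell$ such that $\E[\lambda_r-\lambda_{r+1}]\ge L^{-A}$ along a subsequence. By Lemma~\ref{lem:conc} there is a smooth cutoff $0\le F\le1$ for which $\Pi(g)=F(K_B(g))$ projects onto the top $r$ eigenvectors, except with probability at most $e^{-L}$. By Eq.~\eqref{eq:lip}, $\Pi$ is $L^C$-Lipschitz in $v$.

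Let $g'$ be an independent copy of $g$, and put $g_j=g'\cos(j\pi/2n)+g\sin(j\pi/2n)$ for $0\le j\le n$. Here $n$ is a sufficiently large power of $L$. Each $g_j$ is a standard Gaussian vector. So with high probability all the $\Pi(g_j)$ are projections of rank $r$, and consecutive ones differ by $O(L^C/n)$. Define
\[
U(g)=\Pi(g_n)\cdots\Pi(g_1)\big|_{\operatorname{ran}\Pi(g')}.
\]
Each factor removes at most a fraction $O(L^{2C}/n^2)$ of the squared norm. Therefore $U^\dagger U=1+o(1)$ and $UU^\dagger=\Pi(g)+o(1)$. Fix a $g'$ for which this holds with high probability over $g$.

For $R$ one of the given strings, define $g^R$ by $v(g^R)=Rv(g)R$. It has the same law as $g$, and $\Pi(g^R)=R\,\Pi(g)R$. So $R\,U(g^R)$ is also an approximate isometry onto $\operatorname{ran}\Pi(g)$. By Lemma~\ref{lem:conc}, the $r\times r$ matrix $U(g)^\dagger R\,U(g^R)$ is within $o(1)$ of its mean, which we call $\omega(R)$. Thus $\omega(R)$ is unitary up to $o(1)$, and with high probability
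\[
R\,U(g^R)=U(g)\,\omega(R)+o(1).
\]
Applying this twice gives $RR'\,U((g^R)^{R'})=U(g)\,\omega(R)\omega(R')+o(1)$. The sign changes commute, so $(g^R)^{R'}=(g^{R'})^R$. Hence the matrices $\omega(R)$ obey the commutation relations of the strings up to $o(1)$.

Along a further subsequence they converge to $r\times r$ unitaries that obey these relations exactly. Take a joint eigenvector of the limits of the $\omega(R_j)$, and apply all products of the limits of the $\omega(R_j')$. This produces $2^\ell$ orthogonal vectors, which contradicts $r<2^\ell$.
\end{proof}

For even $k$, $D$ commutes with $Z_1$ and with the global flip $\prod_lX_l$. This gives the doublet in Theorem~\ref{thm:energy}(b).

We use one more case. Suppose that a diagonal $B$ commutes with $X_i$ and, if $k$ is even, with the global flip. Apply the lemma to the pair $(Z_i,X_i)$ and, for even $k$, also to $(Z_j,\prod_{l\ne i}X_l)$ with $j\ne i$. With high probability,
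\begin{equation}\label{eq:2nu}
\lambda_{2\nu}(K_B)=e(B)+\text{negligible}.
\end{equation}

\begin{proof}[Proof of the gap bound in Theorem~\ref{thm:energy}(b)]
Let $B_i=D-(k/L)O_i$, the part of $D$ that does not involve spin $i$. The number $\gamma=e(D)-e(B_i)$ does not depend on $i$. We omit negligible errors. By Eq.~\eqref{eq:flip}, both operators $K_{B_i}\pm(k/L)O_i$ have largest eigenvalue $e(D)$. The one with the plus sign is $K$.

Let $u$ be a unit vector in the span of the top $2\nu$ eigenvectors of $K_{B_i}$. By Eq.~\eqref{eq:2nu},
\[
\langle u,Ku\rangle=2\langle u,K_{B_i}u\rangle-\big\langle u,\big(K_{B_i}-\tfrac kLO_i\big)u\big\rangle\ge2e(B_i)-e(D)=e(D)-2\gamma .
\]
Since $2\nu\ge\nu+1$, this gives $\lambda_1(K)-\lambda_{\nu+1}(K)\le2\gamma$.

Now use a top eigenvector $\phi$ of $K$ as a trial state for $K_{B_i}$, and average over $i$. This gives $\gamma\le(k/L)\,\E\langle\phi,D\phi\rangle$. Using $\phi$ as a trial state for $K+\theta D$, with $0<\theta\le1$ fixed, gives
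\[
\E\langle\phi,D\phi\rangle\le\frac{e((1+\theta)D)-e(D)}{\theta}\le f_t'(1+\theta)+o(1).
\]
Here we used Eq.~\eqref{eq:upperD} and $e(D)=f_t(1)+o(1)$. Let $\theta\to0$ and multiply by $|\mu|L$.
\end{proof}

\subsection{The gap at large locality}

\begin{proof}[Proof of Theorem~\ref{thm:gap} for $k>L^{0.6}$]
Equation~\eqref{eq:largek} gives $\lambda_1(K)=f_t(1)+O(1/L)$. Define two diagonal matrices entrywise:
\[
B_+=\min(D,\,D_1+2/L),\qquad B_-=\min(D,\,X_1DX_1).
\]
Equation~\eqref{eq:largek} applies to both. By Eq.~\eqref{eq:kraw}, $D-B_+$ has rank $\nu$. So interlacing gives
\[
\lambda_{\nu+1}(K)\le\lambda_1(K_{B_+})=f_t(D_1)+O(1/L).
\]
On the other hand, $B_-\le D$, its entry at $\emptyset$ is $D_1$, and Eq.~\eqref{eq:2nu} applies to it. Hence
\[
\lambda_{\nu+1}(K)\ge\lambda_{2\nu}(K_{B_-})\ge f_t(D_1)-O(1/L).\qedhere
\]
\end{proof}

\subsection{The gap in the intermediate regime}

The error $m^2\varepsilon$ in Proposition~\ref{prop:model} is much larger than $k/L$, so we cannot read off the gap. We use that proposition only to describe the states near the top of the spectrum. The matrix $J$ below maps a spin configuration to its version dressed by the disorder. It is constructed in Appendix~\ref{app:dressing}.

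\begin{proposition}\label{prop:dress}
Consider the intermediate regime with $t\le t_0<1$, and let $w=1/(m\log^2L)$. There are functions $\chi,G:\mathbb R\to[0,1]$, with $\chi$ supported in $[1-w,1+w]$ and $G(E)=1$ for $|E-1-t^2|\le cw$, and there is a matrix $J=J(v)$, with the following properties.
\begin{enumerate}
\item[(i)] $J=J'\chi(D)$ with $\|J'\|\le1$. It is $L^C$-Lipschitz in $v$, and $J(Z_ivZ_i)=Z_iJ(v)Z_i$.
\item[(ii)] With high probability, $(1-JJ^\dagger)G(K)=o(1)$.
\item[(iii)] With high probability, $J^\dagger O_iJ=(1-t^2)\chi(D)O_i\chi(D)+o(1)$ for all $i$.
\end{enumerate}
\end{proposition}

\begin{proof}[Proof of Theorem~\ref{thm:gap} for $L^{0.47}\le k\le L^{0.6}$]
Here $f_t(1)-f_t(1-2k/L)=(2k/L)[(1-t^2)_++o(1)]$. The upper bound is Theorem~\ref{thm:energy}(b). The lower bound is trivial if $\liminf t\ge1$. Passing to subsequences, we may assume that $t\le t_0<1$.

Write $e=e(D)$. Suppose that for some constant $\kappa>0$, along a subsequence,
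\begin{equation}\label{eq:contra}
\E\lambda_{\nu+1}(K)\ge e-\gamma,\qquad\gamma=\frac{2k}L(1-t^2-\kappa).
\end{equation}
By Lemma~\ref{lem:conc}, it is enough to derive a contradiction.

Let $0\le F\le1$ be a smooth cutoff that equals $1$ on $[e-\gamma-L^{-2},e+L^{-2}]$ and vanishes beyond distance $L^{-2}$ from that interval. Both $k/L$ and $m^2\varepsilon$ are $o(w)$. So Eq.~\eqref{eq:midenergy} shows that $G=1$ on the support of $F$. Put $\Theta=J^\dagger F(K)J$.

\emph{Step 1: $\Theta$ is nearly diagonal and deterministic.} It is supported on configurations $x$ at which $D\ge1-w$. Let $n_x=\min(|x|,L-|x|)$ be the number of minority spins. By Eq.~\eqref{eq:kraw}, these configurations satisfy
\begin{equation}\label{eq:few}
n_x\le32wL/k\le Ck/\log^2L .
\end{equation}
For odd $k$ they also have $|x|<L/2$, because $D_{L-n_x}\le-1+2kn_x/L<0$. There are only $e^{o(k)}$ of them. Applying Lemma~\ref{lem:conc} to each entry therefore gives $\Theta=\E\Theta+o(1)$ with high probability. By property (i), $\E\Theta$ commutes with every $Z_i$, so it is diagonal.

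\emph{Step 2: a dressed spin flip lies in the energy window.} With high probability, $F(K)=G(K)=1$ on the span of the top $\nu+1$ eigenvectors of $K$. By property (ii), $J^\dagger$ is an isometry on this span up to $o(1)$. So $\Theta$ has at least $\nu+1$ eigenvalues equal to $1-o(1)$, and $\E\Theta$ has at least $\nu+1$ diagonal entries equal to $1-o(1)$. Only $\nu$ configurations in its support have $n_x=0$. Hence there is a deterministic $x$ with $n_x\ge1$ and $\langle x|\Theta|x\rangle=1-o(1)$.

Since $J=J'\chi(D)$ with $\|J'\|\le1$, and $0\le F\le1$, this forces $\chi(D_{|x|})=1-o(1)$. It also forces
\[
u=\frac{F(K)J|x\rangle}{\|F(K)J|x\rangle\|}=J|x\rangle+o(1).
\]
By the choice of $F$, we have $\langle u,Ku\rangle\ge e-\gamma-2L^{-2}$.

\emph{Step 3: comparison with the reversed Hamiltonian.} Let $i$ be a minority spin of $x$. A uniform $k$-set containing $i$ contains another minority spin with probability at most $kn_x/L=O(w)$. So $\langle x|O_i|x\rangle=-1+o(1)$. Property (iii) then gives $\langle u,O_iu\rangle=-(1-t^2)+o(1)$. By Eq.~\eqref{eq:flip},
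\[
\langle u,(X_iDX_i+tv)u\rangle\ge e-\gamma-2L^{-2}+\frac{2k}L\big(1-t^2-o(1)\big)=e+\frac{2k}L\big(\kappa-o(1)\big).
\]
But the spectrum of $X_iDX_i+tv$ has the same law as that of $K$. With high probability its largest eigenvalue is therefore $e$, up to a negligible error. This contradiction rules out Eq.~\eqref{eq:contra}.
\end{proof}

\section{Conclusions and outlook}

For $L^{0.47}\le k\le L/2$ and bounded $\sigma/\sigma_c$, the gap is obtained to leading order by applying the BBP map $f_t$ to the disorder-free ground state and single-flip level. The partial commutativity of the interactions enters only through the factor $\sqrt{1-q}$ in $\sigma_c$. In the double-scaling limit the gap is of order $\sqrt L\,|\mu|$ below $\sigma_c$ and closes with exponent one. This answers the question about that limit raised in Ref.~\cite{Dowarah}.

The exponent $0.47$ comes from Eq.~\eqref{eq:small} and has not been optimized. We expect the upper bound of Theorem~\ref{thm:energy}(b) to be sharp whenever $(\log L)^{13}\le k\ll L$. A proof would need a new way to count the low-lying states, because for small $k$ our operator errors exceed the oscillator spacing $1/m$. Fixed locality is also open, since Lemma~\ref{lem:conc} then loses its strength. Finally, for $\sigma\ge\sigma_c$ we have only bounded the gap from above. Its true size there depends on the level statistics at the edge of the bulk.

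\appendix

\section{Krawtchouk polynomials and commutation signs}\label{app:signs}

\emph{Proof of Eq.~\eqref{eq:kraw}} -- The quantity $D_n=\Av_S(-1)^{|S\cap x|}$ is symmetric in $k$ and $n$. So for the first bound we may assume that $n\le k\le L/2$. Choose $\lceil n/4\rceil$ disjoint pairs of sites, each with one site in $x$ and one outside. Say that $S$ splits a pair if it contains exactly one of its sites. Exchanging the sites of the first split pair is a sign-reversing involution. Hence $|D_n|$ is at most the probability that no pair is split.

Reveal the pairs in turn. At each step, at least $k/2$ sites of $S$ and at least $L/4$ sites outside $S$ remain. So the next pair is split with conditional probability at least $k/4L$. This proves the first bound.

Summing over single flips gives $(L-n)D_{n+1}=(L-2k)D_n-nD_{n-1}$. It follows that $-1/(L-1)\le D_2\le D_1$, and that $|D_{n+1}|\le\max(|D_n|,|D_{n-1}|)$ for $n\le k$. This proves the second bound.

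\emph{Averaged signs} -- Define $s(P,R)=\pm1$ by $PR=s(P,R)RP$. Let $\wt R$ be the number of sites on which $R$ acts. If $\wt R=n$, then
\[
\varphi(n):=\Av_{P\in\cP}s(P,R)
\]
is the mean of $(-1/3)^Y$, where the overlap $Y$ of the two supports is hypergeometric with mean $kn/L$.

We use two standard facts. First, the mean of a convex function of $Y$ is at most its value for sampling with replacement \cite{Hoeffding}. Second, $Y$ is distributed as a sum of independent Bernoulli variables \cite{Pitman}. So its total variation distance from the Poisson law of the same mean is at most its mean minus its variance \cite{LeCam}, which is at most $kn(k+n)/L^2$. These facts give
\begin{equation}\label{eq:phi}
|\varphi(n)|\le e^{-2kn/3L},\qquad|\varphi(n)-e^{-4kn/3L}|\le2kn(k+n)/L^2 .
\end{equation}

Give $\cP$ the uniform probability measure. Inner products and kernels on $\cP$ refer to this measure. For $Q\in\cP$ let $u_Q(P)=s(P,Q)-q$, and put $\delta=k^{3/2}/L$. If the supports of $Q$ and $Q'$ share $j$ sites, then $2k-2j\le\wt(QQ')\le2k$. So Eq.~\eqref{eq:phi} gives
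\begin{equation}\label{eq:cov}
|\langle u_Q,u_{Q'}\rangle|=|\varphi(\wt(QQ'))-2q\varphi(k)+q^2|\le C(\delta^2+jk/L).
\end{equation}

\emph{Blocks of signs} -- Let $\cS_r$ be the operator on functions on $\cP^r$ with kernel $\prod_{i,j\le r}s(P_i,Q_j)$. We claim that
\begin{equation}\label{eq:block}
\|\cS_1\|\le e^{-k^2/9L},\qquad\|\cS_r\|\le2e^{-r^2k^2/18L}\quad\text{if }rk\le L/100 .
\end{equation}
The kernel of $\cS_r^2$ is $\varphi(\wt(RR'))^r$, where $R=P_1\cdots P_r$ and $R'=P_1'\cdots P_r'$. The Schur test and Eq.~\eqref{eq:phi} give
\[
\|\cS_r\|^2\le\max_R\Av_{P_1',\dots,P_r'}e^{-y\wt(RR')},\qquad y=2rk/3L\le1 .
\]
Condition on the supports of the $P_i'$, and let $n$ be the size of their union. On each site of the union, independently, $RR'$ acts nontrivially with probability at least $2/3$. So the conditional average is at most $(1/3+2e^{-y}/3)^n\le e^{-yn/3}$.

For $r=1$ we have $n=k$. For $rk\le L/100$, reveal the $rk$ sites of the supports one at a time. Each repeats an earlier site with conditional probability at most $1/99$. Hence $n\ge rk/2$, except with probability at most $2^{rk}99^{-rk/2}\le e^{-rk}$. This proves Eq.~\eqref{eq:block}.

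\section{Proof of the oscillator relations}\label{app:relations}

For a real function $u$ on $\cP$, let $c[u]=M^{-1/2}\sum_Pu(P)b_PP$. For a real symmetric operator $\Gamma=\sum_\beta\gamma_\beta|u_\beta\rangle\langle u_\beta|$ on such functions, let
\[
\cN[\Gamma]=\sum_\beta\gamma_\beta\,c[u_\beta]^\dagger c[u_\beta]=\frac1M\sum_{P,Q}\Gamma(Q,P)\,b_Q^\dagger b_P\,QP .
\]
This map is linear and order preserving, and it sends the identity to $N$. The commutation relations give the identity
\begin{equation}\label{eq:exact}
m(aa^\dagger-qa^\dagger a)-1=\cN[\Gamma],\qquad\Gamma(Q,P)=s(P,Q)-q ,
\end{equation}
which underlies Ref.~\cite{BKM}. Also, for any spin operators $A_P$, the Cauchy--Schwarz inequality gives
\begin{equation}\label{eq:crude}
\Big\|M^{-1/2}\sum_Pb_P^\dagger A_P\Big\|\le\sqrt{p+1}\,\|\Av_PA_P^\dagger A_P\|^{1/2}\qquad\text{on }\cF_p .
\end{equation}

\emph{The regime $k>L^{0.6}$} -- Here $\|\Gamma\|\le\|\cS_1\|+q$ is negligible, and hence so is $\cN[\Gamma]$ on $\cF_p$. Next,
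\[
\|\Av_PPD^2P\|\le\Av_{S,S'}|\varphi(2|S\setminus S'|)|\le\Av_{S,S'}e^{-4k|S\setminus S'|/3L}\le e^{-ck^2/L}.
\]
The last step compares with sampling with replacement and uses $k\le L/2$. The same bound holds with $X_1DX_1$ in place of $D$. So Eq.~\eqref{eq:crude}, with $A_P=BP$, shows that $Ba^\dagger$ is negligible. This proves Proposition~\ref{prop:rel} in this regime.

\emph{The regime $k\le L^{0.6}$} -- The estimate $\|\cN[\Gamma]\|\le p\|\Gamma\|$ is now far too weak. The next lemma replaces $p$ by $m$, up to logarithms.

\begin{lemma}\label{lem:occ}
Let $k\le L^{0.6}$, and let $\Pi$ be a real orthogonal projection on functions on $\cP$ whose kernel is bounded by $L^{21}$. Then $\cN[\Pi]\le Cm\log^6L$ on $\cF_{2p}$.
\end{lemma}
\begin{proof}
The level $N=n$ consists of symmetric spin-valued functions on $\cP^n$. On it, $\cN[\Pi]$ is the restriction of $\sum_{j\le n}T_j$, where $T_j$ acts in slot $j$ by
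\[
(T_j\Phi)(\dots,Q,\dots)=\Av_P\Pi(Q,P)\,QP\,\Phi(\dots,P,\dots).
\]
Each $T_j$ is a unitary conjugate of $\Pi$, so it is an orthogonal projection. Let $r=\lceil m\log^6L\rceil$, and expand $(\sum_jT_j)^r$ into words $T_{j_r}\cdots T_{j_1}$. We read each word from right to left.

At most $(2p)^{r/\log L}r^r\le(Cr)^r$ words use $r/\log L$ or fewer distinct letters, and each has norm at most $1$. It is therefore enough to show that every other word has norm at most $(2p)^{-r}$.

Take a word with $d>r/\log L$ distinct letters. Call the first $\lceil d/2\rceil$ letters to appear \emph{early}, and the others \emph{late}. Consider the part of the word that comes after every early letter has appeared, and cut it into at most $6\log L$ blocks of length at most $d/4$. One block contains the first occurrences of at least $r'=\lfloor r/(13\log^2L)\rfloor$ late letters. At least $d/4\ge r'$ early letters do not occur in this block. Choose $r'$ letters of each kind.

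Now write out $\langle\Phi',T_{j_r}\cdots T_{j_1}\Phi\rangle$. Each slot has an initial label in $\cP$, and it receives a new label at each occurrence of its letter. The matrix element is an average over these independent labels. The integrand is a product of $r$ kernels $\Pi$ and a matrix element of a product of Pauli strings. In it, $\Phi$ is evaluated at the initial labels and $\Phi'$ at the final labels.

Let $P_1,\dots,P_{r'}$ be the initial labels of the chosen late slots. Let $Q_1,\dots,Q_{r'}$ be the labels that the chosen early slots carry during the block. Each $P_i$ occurs once in the Pauli product, and each $Q_j$ occurs exactly once to its right. Move all the $P_i$ to the far right. This produces $\prod_{i,j}s(P_i,Q_j)$, times signs that do not involve the $Q_j$.

No kernel factor involves both a $P_i$ and a $Q_j$, since they belong to different slots. Moreover, $\Phi$ does not depend on the $Q_j$, and $\Phi'$ does not depend on the $P_i$. So when all other labels are fixed, the average is a matrix element of $\cS_{r'}$ between two spin-valued functions. The Cauchy--Schwarz inequality in the other labels then bounds the norm of the word by $L^{21r}\|\cS_{r'}\|$.

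Finally, $r'k\le(k+L/k)\log^4L=o(L)$ and $r'^2k^2/L\ge cr\log^2L$. By Eq.~\eqref{eq:block}, the norm of the word is at most $2L^{21r}e^{-cr\log^2L}\le(2p)^{-r}$.
\end{proof}

For the first relation, note that $\Gamma^2$ has kernel $\langle u_Q,u_{Q'}\rangle$, which is bounded by $4$. The mean overlap of two supports is $k^2/L$. So Eq.~\eqref{eq:cov} and the Schur test give $\|\Gamma\|\le C\delta$. Let $\Pi$ be the spectral projection of $\Gamma^2$ onto $(L^{-20},\infty)$. Since $0\le\Pi\le L^{20}\Gamma^2$, its kernel is bounded by $4L^{20}$. We have $\pm\Gamma\le C\delta\,\Pi+L^{-10}$. Lemma~\ref{lem:occ} and Eq.~\eqref{eq:exact} now give the first relation, with $\varepsilon=\delta\log^6L$.

For the other relations, write $B=\Av_SZ_S$, where $S$ runs over all $k$-sets if $B=D$ and over those containing $i$ if $B=O_i$. Then
\[
Ba^\dagger-qa^\dagger B=m^{-1/2}\sum_xc[\xi_x]^\dagger|x\rangle\langle x|,\qquad\xi_x=\Av_S(-1)^{|S\cap x|}u_{Z_S}.
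\]
By Eq.~\eqref{eq:cov}, $\|\xi_x\|^2\le C\delta^2$ for $B=D$. For $B=O_i$ the mean overlap is at most $1+k^2/L$, and so $\|\xi_x\|^2\le C(\delta^2+k/L)\le Cm\delta^2$.

Let $\Gamma'=\Av_S|u_{Z_S}\rangle\langle u_{Z_S}|$, and let $\Pi'$ be its spectral projection onto $(L^{-20},\infty)$. As before, Lemma~\ref{lem:occ} applies to $\Pi'$. Since $|\xi_x\rangle\langle\xi_x|\le\Gamma'$, we have $\|(1-\Pi')\xi_x\|\le L^{-10}$. By Eq.~\eqref{eq:crude}, these parts of the $\xi_x$ contribute $O(L^{-8})$.

The parts $\Pi'\xi_x$ contribute $m^{-1/2}\sum_\beta c[u_\beta]^\dagger U_\beta$. Here $(u_\beta)$ is a real orthonormal basis of the range of $\Pi'$, and $U_\beta$ is diagonal with entries $\langle u_\beta,\xi_x\rangle$. The norm of this contribution is at most
\[
m^{-1/2}\|\cN[\Pi']\|^{1/2}\max_x\|\xi_x\|\le C\log^3L\,\max_x\|\xi_x\| .
\]
This gives the relations for $D$ and $O_i$. Finally, $m\varepsilon\le(k^{3/2}/L+k^{-1/2})\log^6L\to0$, which completes the proof of Proposition~\ref{prop:rel}.

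\section{Construction of the dressed states}\label{app:dressing}

We prove Proposition~\ref{prop:dress} by turning on the disorder in small steps and filtering the energy after each step. Fix a smooth function $\beta:\mathbb R\to[0,1]$ that equals $1$ on $[-1,1]$ and vanishes outside $[-2,2]$. Let $c=(1-t_0)^2/16$, $n=\lceil m\log L\rceil$ and $t_l=lt/n$. Define
\[
\chi(E)=\beta\Big(\frac{2(E-1)}w\Big),\qquad G(E)=\beta\Big(\frac{E-1-t^2}{cw}\Big),\qquad F_l(E)=\beta\Big(\frac{m(E-1-t_l^2)}c\Big),
\]
and
\begin{equation}
J=F_n(D+t_nv)\cdots F_1(D+t_1v)\,\chi(D).
\end{equation}
Property (i) follows from Eq.~\eqref{eq:lip}. Let $Y$ be either of the two expressions
\[
(1-JJ^\dagger)G(K),\qquad J^\dagger O_iJ-(1-t^2)\chi(D)O_i\chi(D).
\]
We show that $Y=o(1)$ first in the oscillator model, then on $\cF_{p/2}$, and then for a sample.

\emph{The oscillator model} -- Replace $D$, $O_i$ and $v$ by $q^{\jh}\otimes\bar D$, $q^{\jh}\otimes\bar O_i$ and $a_0+a_0^\dagger$, acting on all of $\ell^2(\mathbb N_0)\otimes\cR$. Since $q<1-w$, the factor $\chi(D)$ becomes $|0)(0|\otimes\chi(\bar D)$.

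Consider an eigenspace of $\bar D$ with eigenvalue $d\in[1-w,1]$. The top eigenvalue of $h(d,t_l)$ is within $w=o(1/m)$ of $1+t_l^2$. By Eq.~\eqref{eq:oscgap}, the rest of the spectrum is at least $8c/m$ lower. So $F_l(h(d,t_l))$ is the projection onto $\psi_{t_l/d}$. By Eq.~\eqref{eq:speed}, consecutive vectors have overlap $1-O(m/n^2)$, and $\psi_{t/d}=\psi_t+O(\sqrt m\,w)$. Since $\psi_0=|0)$, in the model
\[
J=|\psi_t)(0|\otimes\chi(\bar D)+o(1).
\]
Together with $\langle\psi_t,q^{\jh}\psi_t\rangle=1-t^2$, this shows that the second expression is $o(1)$.

For the first expression, convexity gives $f_t(1)-f_t(d)\ge(1-d)(1-t)^2/2\ge8c(1-d)$ on $[-1,1]$. Since $h(d,t)\le f_t(d)$, we have $G(h(d,t))=0$ unless $d\ge1-w/4$. In that case $\chi(d)=1$, and $G(h(d,t))$ is a multiple of the projection onto $\psi_{t/d}$. So the first expression is $o(1)$ as well.

\emph{The space $\cF_{p/2}$} -- Evaluate $Y$ on the compressions to $\cF_p$ of the true operators, and also on the compressions of the model operators. By Proposition~\ref{prop:model} and Eqs.~\eqref{eq:lip} and \eqref{eq:small}, the two results differ by
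\[
O\big((nm+1/w)\,m^2\varepsilon+m^{5/2}\varepsilon\big)=O(m^4\varepsilon\log^2L)=o(1).
\]
The smooth functions $F_l$ and $G$ vary on scales larger than $L^{-0.07}$. By Jackson's approximation theorem, on any fixed interval they are within a negligible distance of polynomials of degree $L$. Choose an interval that contains the spectra of the model Hamiltonians, of all the compressions, and of the matrices $D+t_lv$ when $\|v\|\le3$.

Let $\tilde Y$ be $Y$ with these polynomials substituted. It has degree at most $(2n+1)L\le L^2$ in $v$. Acting on $\cF_{p/2}$ it never reaches the cutoff $N=p$, so compression has no effect on it, for either the true operators or the model. Hence the multiplication operator $\tilde Y(g)$ has norm at most $\zeta$ on $\cF_{p/2}$, for some $\zeta=o(1)$.

\emph{A sample} -- Since $2L^3\le p/2$,
\[
\E\Tr(\tilde Y^\dagger\tilde Y)^L=\sum_x\E\langle x|(\tilde Y^\dagger\tilde Y)^L|x\rangle\le2^L\zeta^{2L}.
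\]
So $\|\tilde Y(g)\|\le3\zeta$ except with probability at most $e^{-L}$. When $\|v\|\le3$, the difference $Y(g)-\tilde Y(g)$ is negligible. Lemma~\ref{lem:transfer} and a union bound over $i$ complete the proof.

\end{document}
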